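# Peel and Cut: A 0.815-Approximation for Dissimilarity Hierarchical Clustering

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the dissimilarity objective of Cohen-Addad et al. (CKMM) for hierarchical clustering with arbitrary nonnegative weights. We give a randomized polynomial-time algorithm, Peel&Cut, with approximation ratio $0.815$. The best published ratio we know of is $0.74$, due to Naumov, Yaroslavtsev and Avdiukhin. Our algorithm uses one semidefinite solution both to select items for the top of the tree and to certify a large cut among the remaining items. The analysis compares it with every level of a root-to-leaf path in the optimal tree.

## 1 Introduction

A hierarchical clustering splits a set of items recursively until only singletons remain. Dasgupta [5] proposed judging such a hierarchy by a global objective. Cohen-Addad et al. [4] introduced the version for dissimilarities, which rewards separating dissimilar items near the root.

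A random tree achieves ratio $2/3$ for this objective. Charikar, Chatziafratis and Niazadeh [2] passed this value, reaching $0.667078$, by removing high-degree items and then computing a large cut. Rahgoshay and Salavatipour [10] obtained $0.71604$. Naumov, Yaroslavtsev and Avdiukhin [8] obtained $0.74$ by using Balanced Max-2-SAT to choose half of the items for the top of the tree. On the hardness side, Chatziafratis, Gupta and Lee [3] ruled out ratios above $9159/9189$ under the Unique Games Conjecture.

### 1.1 Preliminaries

**Objective.** The input is a set $V$ of $n$ items with a weight $d(u,v)\ge0$ on each unordered pair. We write $d(U)$ for the total weight inside $U\subseteq V$. The *degree* of an item is the total weight of the pairs containing it. The CKMM problem asks for a binary tree $\mathcal T$ with leaf set $V$ that maximizes
$$Q(\mathcal T)=\sum_{\{u,v\}}d(u,v)\,|\mathrm{LCA}_{\mathcal T}(u,v)|,$$
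where $|\mathrm{LCA}_{\mathcal T}(u,v)|$ counts the leaves under the lowest common ancestor of $u$ and $v$.

**Trees.** $\mathrm{Path}(S)$ splits off the items of $S$ one at a time, in uniformly random order. $\mathrm{Path}(S;\mathcal T)$ does the same and then continues with the tree $\mathcal T$. The tree $(\mathcal T_1,\mathcal T_2)$ joins two trees under a new root. Empty parts are omitted.

**Rounding under cardinality constraints.** We use the following result of Raghavendra and Tan [9, Theorem 4.6, Algorithm 5.3, Sections 5.2–5.3].

**Theorem 1.1 ([9]).** *Fix $\eta>0$ and a set $L$ of at most three labels, one of which is $C$. Suppose $d(V)=1$. Let a symmetric payoff table $L\times L\to[0,1]$ and label counts $n_\ell$ with sum $n$ be given. In time $n^{\mathrm{poly}(1/\eta)}$ one can compute*

- *distributions $\mu_u$ on $L$, and distributions $\mu_{uv}$ on $L^2$ with marginals $\mu_u,\mu_v$, where $\mu_{uu}$ is supported on the diagonal;*
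- *vectors $\mathbf v_{u,\ell}$ with $\langle\mathbf v_{u,\ell},\mathbf v_{v,\ell'}\rangle=\mu_{uv}(\ell,\ell')$;*
- *a random set $S\subseteq V$,*

*with the following properties.*

1. *The $d$-weighted expected payoff under the $\mu_{uv}$ is at least the payoff of any labeling with the given counts, minus $\eta$.*
2. *$\Pr[u\in S]=\mu_u(C)$ for every $u$, and $\mathbb E\big||S|-n_C\big|\le\eta n$.*
3. *$S$ separates $u$ and $v$ with probability at least $0.85$ times the $\mu_{uv}$-probability that exactly one of them has label $C$.*

The rounding is applied to the bit "the label is $C$". Property 3 is computer-assisted in [9]; see also [7, Section 1.2], which states it with the constant $0.858$. No other step of our proof needs a computer.

### 1.2 Our Contributions

**A better ratio.** We raise the approximation ratio for the CKMM objective to $0.815$ (Theorem 2.1).

**Cutting what remains after rounding.** Placing a rounded set on top of the tree may remove the very pairs that a later cut was meant to separate. We control this loss with a three-label relaxation. After renormalization, its vectors certify a cut of the remaining items, and the combined guarantee is linear in the relaxation (Lemma A.4).

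**A comparison at every level.** The analysis in [8], following [1], extracts three sets from the optimal tree. We follow the larger child all the way to a leaf. Each level gives a lower bound on the loss of the optimal tree, and these bounds telescope.

Removing high-degree items before cutting is an idea of [2], also used in [10]. Placing a set chosen by a constrained semidefinite program on a random path, and returning the best of several trees, comes from [8]. Hyperplane rounding is due to Goemans and Williamson [6].

## 2 Peel&Cut: A 0.815-Approximation for the CKMM Objective

Let $\eta$ be a sufficiently small absolute constant. Define the concave function
$$\psi(\rho)=-\rho\quad(-1\le\rho\le0),\qquad\psi(\rho)=-\arcsin\rho\quad(0\le\rho\le1).$$
A random hyperplane separates two unit vectors with inner product $\rho$ with probability $\frac12-\frac{\arcsin\rho}{\pi}\ge\frac12+\frac{\psi(\rho)}\pi$ [6].

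**Algorithm 1: $\mathrm{Cut}(U)$.**

1. Maximize $\sum_{\{u,v\}\subseteq U}d(u,v)\psi(\langle\mathbf x_u,\mathbf x_v\rangle)$ over unit vectors, up to additive error $\eta$. This is a convex program in the Gram matrix.
2. Take the heaviest of $\lceil\eta^{-2}\rceil$ random hyperplane cuts. Call it $(U_1,U_2)$, with $|U_1|\le|U_2|$.
3. Return the best of $\mathrm{Path}(U)$, $(\mathrm{Path}(U_1),\mathrm{Path}(U_2))$ and $\mathrm{Path}(U_1;\mathrm{Path}(U_2))$.

The main algorithm uses three linear forms in the variables $h,m,j,q$:
$$g_0=0,\qquad g_1=.112\,(m-1.15q-1.9j)-.0152h,$$
$$g_2=.1376m-.1283q-.213j-.0388h.$$
For such a form $g$, with coefficients $g_h,g_m,g_j,g_q$, and for $t\in[0,1]$, define the payoff table $\Pi_{t,g}$ on the labels $A,B,C$:

| Label pair | Payoff |
|---|---|
| contains $C$ | $\frac23+.298-\frac49t+(1-t)g_h$ |
| $AB$ | $(1-t)(\frac23+g_m)$ |
| $AA$ | $(1-t)(\frac23+g_j)$ |
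| $BB$ | $(1-t)(\frac23+g_q)$ |

**Algorithm 2: Peel&Cut.**

1. While $d(V)>0$ and some item has degree at least $\frac{163}{37}\cdot\frac{d(V)}{|V|}$, remove that item from $V$ and update the degrees.
2. If $d(V)=0$, take any tree on $V$. Otherwise put $n=|V|$, rescale to $d(V)=1$, and take the best of the following trees.
   - ($\mathcal O_1$) $\mathrm{Cut}(V)$.
   - ($\mathcal O_2$) For all counts $n_A,n_B,n_C$ and all $g\in\{g_0,g_1,g_2\}$, obtain $S$ from Theorem 1.1 with the table $\Pi_{n_C/n,\,g}$. Form both $\mathrm{Path}(S;\mathrm{Cut}(V\setminus S))$ and $(\mathrm{Path}(S),\mathrm{Cut}(V\setminus S))$.
   - ($\mathcal O_3$) For every count $n_C=sn$, obtain $S$ from Theorem 1.1 with two labels and payoffs $\frac23s,\ .9,\ \frac23(1-s)$ for $CC,\ CB,\ BB$. Form $(\mathrm{Path}(S),\mathrm{Path}(V\setminus S))$.

   Each construction is repeated $O(\eta^{-1}\log N)$ times, where $N$ is the original number of items.
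3. Put the removed items on a path above this tree, with the first removed item highest.

**Theorem 2.1.** *Algorithm 2 runs in polynomial time. For arbitrary nonnegative weights, with high probability it returns a binary tree $\mathcal T$ with $Q(\mathcal T)\ge0.815\cdot\max_{\mathcal T'}Q(\mathcal T')$.*

The proof is in Appendix A.

## 3 Conclusion and Future Work

Combining cardinality-constrained rounding with hyperplane cuts gives a $0.815$-approximation for the CKMM objective. We do not expect the constant to be optimal, since each cut in our analysis uses at most two levels of the optimal tree. The running time is a polynomial of very large degree, inherited from Theorem 1.1. Finding the exact approximation threshold, and a practical algorithm with a similar guarantee, remain open.

## A Analysis of Peel&Cut

### A.1 Notation and Proof Outline

Lemma A.2 shows that the removals in Step 1 preserve the ratio. Elsewhere, $V$ is the set that reaches Step 2, and $d(V)=1$. The *value* of a pair in a tree is $|\mathrm{LCA}|/n$, and its *loss* is one minus its value. The value of a tree is $Q/n\in[0,1]$. Let $OPT$ be the optimal value and $\Lambda=1-OPT$. Let $ALG$ be the value found in Step 2.

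**Levels of the optimal tree.** Start at the root of an optimal tree and repeatedly move to a larger child. Let $B_1,B_2,\dots$ be the leaf sets of the children left behind. At level $k$, put
$$C=B_1\cup\dots\cup B_{k-1},\qquad A=B_k,\qquad B=V\setminus(A\cup C).$$
Let $t=|C|/n$ and $s=|A|/n$, so that $s\le(1-t)/2$. The pairs fall into four classes.

| Pairs | Total weight | Loss of each pair in the optimal tree |
|---|---|---|
| meeting $C$ | $h$ | $\ge0$ |
| between $A$ and $B$ | $m$ | $t$ |
| inside $A$ | $j$ | $\ge1-s\ge(1+t)/2$ |
| inside $B$ | $q$ | $\ge t+s$ |

We also write
$$w=m+j,\qquad p=1-h=w+q,\qquad x=m-1.15q-1.9j,\qquad D=\tfrac23-\tfrac29h.$$
Subscripts indicate the level when needed. Thus $p_1=1$ and $p_{k+1}=q_k$, and $q=0$ at the last level. All degrees are below $163/(37n)$, so every level satisfies
$$t\ge.226\,h.\tag{1}$$

The *main level* is the first level with $q\le.52$. It has $p>.52$. Let $x^*$ be the maximum of $0$ and the values of $x$ at later levels. Then $x^*$ is at most the main level's $q$.

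**Error terms.** Each guarantee below holds in expectation, up to an additive $O(\eta)$. Values lie in $[0,1]$, so one run comes within $\eta$ of its expectation with probability at least $\eta$. The repetitions therefore achieve all guarantees simultaneously, with high probability and error at most $10^{-5}$. We condition on this event and put
$$a=ALG+10^{-5}-\tfrac23.$$
Since $\mathrm{Path}(V)$ is a candidate, $a\ge0$.

**Plan.** We prove that $\Lambda+1.226a\ge.1821$. The solutions $\mathcal O_2$ show that, unless $a$ is large, each level has large $t$ and hence large loss. The solutions $\mathcal O_1$ and $\mathcal O_3$ exploit levels with large $m$. We sum the resulting bounds over the levels after the main level, and treat the main level in four cases.

### A.2 Auxiliary lemmas

**Lemma A.1.** *In $\mathrm{Path}(S)$, every pair has $\mathbb E|\mathrm{LCA}|\ge\frac23|S|$. In a tree $\mathrm{Path}(S;\mathcal T)$ with leaf set $U$, this expectation is at least $|U|-|S|/3$ for pairs inside $S$, and at least $|U|-|S|/2$ for pairs with one item in $S$.*

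*Proof.* An item of $S$ lies outside the LCA of a pair exactly when it is split off before both members. This has probability $1/3$ if both are in $S$, and $1/2$ if one is. ∎

**Lemma A.2.** *Suppose $v$ has degree $\delta\ge\frac{163}{37}\cdot\frac{d(V)}n$. Placing $v$ above a $0.815$-approximate tree for $V\setminus\{v\}$ gives a $0.815$-approximate tree for $V$.*

*Proof.* Deleting $v$ from an optimal tree lowers $Q$ by at most $n\delta+d(V)$. Placing $v$ on top of a tree raises $Q$ by $n\delta$. The hypothesis is equivalent to $n\delta\ge.815\,(n\delta+d(V))$. ∎

**Lemma A.3.** *Let $(z_0,\kappa)$ be $(.4,.2)$ or $(.75,.19)$. Suppose unit vectors on $U$ have $\psi$-objective at least $Z$, where $Z\le z_0\,d(U)$. Then*
$$\mathbb E\,Q(\mathrm{Cut}(U))\ge|U|\left(\tfrac23d(U)+\kappa Z-O(\eta)\right).$$

*Proof.* Assume $d(U)>0$. Consider a cut $(U_1,U_2)$ of weight $c\cdot d(U)$, and let $r=|U_2|/|U|\ge\frac12$. Choose $\mathrm{Path}(U_1;\mathrm{Path}(U_2))$ with probability $2(2r-1)/(3r)$, and $(\mathrm{Path}(U_1),\mathrm{Path}(U_2))$ otherwise.

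By Lemma A.1, the expectation of $|\mathrm{LCA}|/|U|$ is at least $2r/3$ for every uncut pair, and at least $2r/3+1/(3r)$ for every cut pair. Its weighted average is therefore at least
$$\tfrac13(2r+c/r)\ge\tfrac23\sqrt{2c}.$$
Write $c=\frac12+\frac z\pi$. The function $\frac23\sqrt{1+2z/\pi}$ is increasing and concave. Checking the endpoints shows that it is at least $\frac23+\kappa z$ on $[0,z_0]$. If $z<0$, then $\mathrm{Path}(U)$ gives $\frac23$. Finally, with probability $1-O(\eta)$ the cut found satisfies $z\,d(U)\ge Z-O(\eta)$. ∎

We use the following values, rounded to five decimals.

| $\rho$ | $.28$ | $.625$ | $.73$ | $.9$ | $.928$ |
|---|---|---|---|---|---|
| $\arcsin\rho$ | $.28379$ | $.67513$ | $.81832$ | $1.11977$ | $1.18901$ |

To specify unit vectors, we give each item a *base vector* of norm at most $1$ and pad it with a private orthogonal coordinate. The *standard base vectors* for labels $C,A,B$ are $0$, $\sqrt{.9}\,\mathbf e$ and $-\sqrt{.625}\,\mathbf e$, for a unit vector $\mathbf e$. Their inner products are $.9,\ -.75,\ .625$ on $AA,\ AB,\ BB$.

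**Lemma A.4.** *For every level and every $g\in\{g_0,g_1,g_2\}$, evaluated at that level,*
$$a\ge.298h-Dt+(1-t)g.\tag{2}$$

*Proof.* Consider the run of $\mathcal O_2$ with the counts of this level and the table $\Pi_{t,g}$. For a pair $e=\{u,v\}$, let $i,o,m_e,j_e,q_e$ be the $\mu_{uv}$-probabilities of $CC$, exactly one $C$, $AB$ in either order, $AA$ and $BB$. Put $\sigma=m_e+j_e+q_e$.

*Vectors for the second stage.* Let $\mathbf y_{u,A},\mathbf y_{u,B}$ be the padded standard base vectors. Define
$$\mathbf a_u=\mathbf v_{u,A}\otimes\mathbf y_{u,A}+\mathbf v_{u,B}\otimes\mathbf y_{u,B},\qquad M_u=\|\mathbf a_u\|^2=1-\mu_u(C).$$
On the items with $M_u>0$, the matrix
$$\rho_{uv}=\frac{2\langle\mathbf a_u,\mathbf a_v\rangle}{M_u+M_v}=2\int_0^\infty\langle e^{-\tau M_u}\mathbf a_u,\,e^{-\tau M_v}\mathbf a_v\rangle\,d\tau$$
is positive semidefinite with unit diagonal. Give the other items private orthogonal unit vectors.

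Since $M_u+M_v=2\sigma+o$, the number $\rho_{uv}$ is the average of $-.75,\ .9,\ .625,\ 0$ with weights proportional to $m_e,\ j_e,\ q_e,\ o/2$. By concavity,
$$\psi(\rho_{uv})\ge z_e:=\frac{.75m_e-1.12j_e-.6752q_e}{\sigma+o/2}.$$
We set $z_e=0$ if the denominator vanishes. Note that $z_e\le.75$. For $g=g_0$ we instead use mutually orthogonal vectors and $z_e=0$.

*Value of the two trees.* Choose $(\mathrm{Path}(S),\mathrm{Cut}(V\setminus S))$ with probability $\zeta=.3t$, and the other tree otherwise. Apply Lemma A.1, and Lemma A.3 on $V\setminus S$. They allow us to credit $e$ with
$$I=1-\tfrac t3-\zeta(1-t),\qquad X=1-(1-\zeta)\tfrac t2,\qquad Y=(1-t)(\tfrac23+.19z_e)$$
when it has two, one or no items in $S$, respectively. Replacing $|S|/n$ by $t$ costs $O(\eta)$ in expectation.

Suppose $S$ separates $e$ with probability $o-2\delta$. Property 3 gives $\delta\le.075o$. Marginals are preserved, so the other two events have probabilities $i+\delta$ and $\sigma+\delta$. Since $I+Y\le2-t\le2X$, the expected credit is smallest at $\delta=.075o$. It is therefore at least
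$$iI+oO+\tfrac23\sigma(1-t)+.19(1-t)(\sigma+.075o)z_e,\tag{3}$$
where
$$O=.85X+.075\left(I+\tfrac23(1-t)\right)=.975-.5225t+.15t^2.$$
Both $I$ and $O$ are at least $\frac23+.298-\frac49t$. Indeed, the differences are at least $.0353-.189t+.3t^2$ and $.0103-.0781t+.15t^2$, and both have negative discriminant.

*Linearization.* For $g_1,g_2$, and $\sigma+o/2>0$, put $\theta=(\sigma+.075o)/(\sigma+o/2)\le1$. This ratio is nondecreasing in $\sigma$, and $\sigma\ge m_e$. So for any real $r$,
$$\theta m_e\ge.15m_e+.85\,\frac{m_e^2}{m_e+o/2}\ge.15m_e+.85\left(2rm_e-r^2(m_e+o/2)\right),$$
where the fraction is read as $0$ if $m_e=0$. Taking $r=.5$ gives $.7875m_e-.10625o$, and taking $r=.8$ gives $.966m_e-.272o$. These yield, for $g=g_1$ and $g=g_2$ respectively,
$$.19(\sigma+.075o)z_e\ge.19\,(.75\,\theta m_e-1.12j_e-.6752q_e)\ge g(i+o,m_e,j_e,q_e).$$
The outer inequality also holds when $\sigma+o/2=0$, and for $g_0$.

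Thus (3) is at least the expected payoff of $e$ under $\Pi_{t,g}$. The labeling $(A,B,C)$ of the level has payoff $\frac23+.298h-Dt+(1-t)g$. Property 1 completes the proof. ∎

**Lemma A.5.** *With the parameters of the main level,*
$$a\ge.15x^*,\tag{4}$$
$$a\ge.1\min(m,.54)-.0568q-.224j+.108x^*.\tag{5}$$

*Proof.* If $x^*>0$, let it be attained at a later level with parameters $m',j',q'$. The standard base vectors for that level have $\psi$-objective at least
$$.75m'-1.12j'-.6752q'\ge.75x^*.$$
Since $.75x^*\le.39$, Lemma A.3 gives (4).

For (5), let $\mathbf e'$ be a unit vector orthogonal to $\mathbf e$, and let $A,B,C$ be the sets of the main level. Use base vector $0$ on $C$, and $\sqrt{.9}\,\mathbf e'$ on $A$. On $B$ use $-\sqrt{.28}\,\mathbf e'$ plus $\sqrt{.72}$ times the standard base vector for the later level. Omit this second term if $x^*=0$.

Pairs between $A$ and $B$ have inner product below $-.5$, and pairs inside $A$ have $.9$. Pairs inside $B$ have $.28$, except that those counted by $m',j',q'$ have $-.26,\ .928,\ .73$. The $\psi$-objective is therefore at least
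$$.5m-1.12j-.284q+(.54m'-.91j'-.54q'),$$
with the bracket absent if $x^*=0$. This is at least
$$Z=.5\min(m,.54)-1.12j-.284q+.54x^*.$$
Since $x^*\le q\le.52$ and $m+q\le1$, we have $Z\le.5\min(m,.54)+.256q\le.4$. Lemma A.3 gives (5). ∎

**Lemma A.6.** *Every level satisfies*
$$\Lambda\ge mt+.35m-.075h-1.5a.\tag{6}$$

*Proof.* Consider a run of $\mathcal O_3$. As in Lemma A.4, rounding moves probability at most $.075o$ from "separated" to each of the other two events. The values of these two events sum to $\frac23$, so the loss is at most $.075o\,(2-\frac23)=.1o$. Hence the tree achieves the table's payoff, up to $O(\eta)$. It remains to find a set with large payoff.

Add each item of $C$ to $A$ independently with probability $\beta$. The resulting set has expected relative size $\bar s=s+\beta t$. Let
$$\ell_A=.9-\tfrac23\bar s,\qquad\ell_B=.9-\tfrac23(1-\bar s).$$
These are positive and sum to $\frac{17}{15}$. By continuity we can choose $\beta$ with $\beta\ell_A=(1-\beta)\ell_B$. The common value is $\ell_A\ell_B/(\ell_A+\ell_B)\le\frac{17}{60}$.

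Conditioning on a pair lying on one side cannot decrease that side's expected size. So a pair meeting $C$ falls short of $.9$, in expectation, by at most $\beta\ell_A$, $(1-\beta)\ell_B$ or $\beta^2\ell_A+(1-\beta)^2\ell_B$, according to its type. All three equal the common value. Hence some set has payoff at least
$$.9m+\tfrac{37}{60}h+\tfrac23js+\tfrac23q(1-t-s).$$
This gives
$$a\ge\tfrac7{30}m-\tfrac1{20}h-\tfrac23\big(j(1-s)+q(t+s)\big).$$
Combine it with $\Lambda\ge mt+j(1-s)+q(t+s)$. ∎

### A.3 Proof of the main theorem

We first bound the loss at the levels after the main level. In lower bounds, displayed polynomial coefficients are rounded down, and all variables are nonnegative.

**Lemma A.7.** *Every level after the main level satisfies*
$$mt+j\,\tfrac{1+t}2+w\,(1.95a+.06x^*)\ge w\,\big(.587-.45(p+q)\big).\tag{7}$$

*Proof.* Here $w\le p\le.52$. The first two terms equal $wt+j(1-t)/2$. We may assume that $w>0$ and $t<.587-.45(p+q)$. Then $1-t>.413+.45w\ge1.214w$, so $j(1-t)/(2w)\ge.607j$.

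Since $q=(p-x-2.9j)/2.15$ and $x\le p$,
$$.587-.45(p+q)\le.587-.659p+.209x+.607j.$$
Put $y=\max(x,0)$, so that $y\le x^*$ and $y\le p$. It suffices to prove
$$t+1.95a\ge.587-.659p+.149y.\tag{8}$$

Let $y_0=19h/140$, and let $g=.112\max(0,y-y_0)$. This equals $g_0$ or $g_1$. By (1), (4) and (2),
$$t\ge.226h,\qquad a\ge.15y,\qquad(D+g)t+a\ge.298h+g.$$
If $1.95(D+g)\ge1$, eliminate $t$ by the third inequality and then use the second. Otherwise, eliminate $a$ by the third and then use the first. In these two situations, (8) follows from the nonnegativity of, respectively,
$$F_1=.298h+g-.15y-(D+g)(.587-.659p-.1435y),$$
$$F_2=.226h+1.95\big(.298h+g-.226h(D+g)\big)-.587+.659p-.149y.$$

For $y\le y_0$ we have $g=0$, and both functions decrease in $y$. For $y_0\le y\le p$, replace the term $.1435gy$ of $F_1$ by $.1435gy_0$. This gives a lower bound $\tilde F_1$ that agrees with $F_1$ at $y_0$. Both $\tilde F_1$ and $F_2$ are affine in $y$ on this interval.

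So only $y=y_0$ and $y=p$ need checking. Substitute $h=1-p$ and $D=(4+2p)/9$, with $g=0$ in the first row and $g=.1272p-.0152$ in the second:

| | $\tilde F_1$ is at least | $F_2$ is at least |
|---|---|---|
| $y=y_0$ | $.0254-.1196p+.1421p^2$ | $.0040-.0300p+.0979p^2$ |
| $y=p$ | $.0305-.1765p+.2596p^2$ | $.0012-.0139p+.1539p^2$ |

All four quadratics have negative discriminant. ∎

**Lemma A.8.** $E:=\Lambda+1.226a\ge.1821$.

*Proof.* Unsubscripted parameters now refer to the main level. Since $w_k(p_k+q_k)=p_k^2-q_k^2$, the right sides of (7) telescope to
$$P(q)=.587q-.45q^2.$$
Adding the loss at the main level, and writing $\nu=1.226-1.95q$, we get
$$E\ge mt+j\,\tfrac{1+t}2+P(q)+\nu a-.06q\,x^*.\tag{9}$$

We bound $\nu a$ by a nonnegative combination of the lower bounds on $a$, with total weight at most $\nu$. If $t\ge.36$, then $\Lambda\ge pt>.187$ and we are done. So assume $t\le.36$.

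Put $\Delta=.52-q\ge0$. Then $w\ge\Delta$ and
$$P(q)=.18356-.119\Delta-.45\Delta^2.$$

**Case 1: $w\le.3$.** Use (4) with weight $.4q$, which cancels $x^*$. Use (2) for $g_0$ with weight $1.75\Delta$. The weights sum to at most $\nu$, and we obtain
$$E\ge P(q)+wt+1.75\Delta\,(.298h-Dt).$$
Let $z=w-\Delta$, so that $h=.48-z$ and $D=.56+\frac29z$. The coefficient of $t$ is nonnegative, so we may apply (1). We also have
$$wh\ge.48\Delta+.18z,\qquad h(.298-.226D)\ge.0822-.1956z.$$
Therefore
$$E\ge.18356+\Delta(.1333-.45\Delta)+z(.0406-.3423\Delta).$$
Since $z\le.3-\Delta$ and $\Delta\le.3$, this is at least $.18356+\Delta(.0306-.1077\Delta)\ge.183$.

**Case 2: $w\ge.3$ and $q\ge.48$.** Here $\Delta\le.04$ and $m\le.52$. Use (5) with weight $6\Delta$, and (4) with weight $\nu-6\Delta=.212-4.05\Delta>0$. Together they contribute at least $.0318x^*\ge.06qx^*$. Hence
$$E\ge P(q)+wt+j\,\tfrac{1-t}2+6\Delta\,(.1w-.0568q-.324j).$$
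The coefficient of $j$ is positive. Substituting $w=.48+\Delta-h$ in the bracket and applying (1) gives
$$E\ge.18356-.0083\Delta+h(.226w-.6\Delta)\ge.183.$$

In the remaining cases $q\le.48$. We write $b=\nu-\frac59q>0$. Any weight of at least $\frac59q$ on (5) cancels $x^*$ in (9).

**Case 3: $w\ge.3$, $q\le.48$ and $m\le.54$.** Define
$$w'=\min(w,.54),\qquad h'=1-w'-q,\qquad z=.48-h'\ge0,$$
$$\lambda=\min(b,\ 1.6w'-.2z).$$
Since $w'=.52-q+z$, we have $\max(0,\,.832-2.51q)\le\lambda\le.864$.

Use (2) for $g_2$ with weight $\lambda$, and (5) with weight $\nu-\lambda$. Then $E\ge\Phi(h,m,j)$, where
$$\Phi=mt+j\,\tfrac{1+t}2+P(q)+(\nu-\lambda)(.1m-.0568q-.224j)+\lambda\big(.298h-Dt+(1-t)g_2\big).$$

*Removing $j$.* For fixed $q,t,\lambda$, the function $\Phi$ is affine in $(h,m,j)$. Its coefficients satisfy
$$\Phi_j-\Phi_m=(1-t)(.5-.3506\lambda)-.324(\nu-\lambda)\ge.32+.0996\lambda-.324\nu\ge0,$$
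$$\Phi_j-\Phi_h\ge.5-.224\nu-.2482\lambda.$$
The first line uses $t\le.36$ and $\lambda\ge.832-2.51q$. Transfer weight $w'-m$ from $j$ to $m$, and transfer the remaining weight $w-w'$ from $j$ to $h$. This gives
$$E\ge\Phi(h',w',0)+(w-w')(.5-.224\nu-.2482\lambda).$$

Put $v=.54-w'\in[0,.24]$. At the point $(h',w',0)$,
$$D+g_2=c_0-.2659v+c_1z,\qquad.618\le c_0\le.6183,\quad0\le c_1\le.1328.$$
The coefficient of $t$ in $\Phi(h',w',0)$ is $w'-\lambda(D+g_2)$. It is nonnegative, because $(1.6w'-.2z)(.6183+.1328z)\le w'$ for $w'\le.54$.

By (1), $t\ge.226h'-.226(w-w')$. So replacing $t$ by $.226h'$ costs nothing if $w=w'$. If $w>w'$, then $v=0$ and it costs at most $.226(.54-.618\lambda)(w-w')$. The surplus above covers this cost, since $\nu\le1.226$ and $\lambda\le.864$ give
$$.5-.224\nu-.2482\lambda-.226(.54-.618\lambda)>.009.$$

*The remaining inequality.* We have shown $E\ge H+\lambda G$. Here, with $a_1=.1w'-.0568q$ and with $D,g_2$ evaluated at $(h',w',0)$,
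$$H=.226w'h'+P(q)+\nu a_1,\qquad G=.298h'+g_2-.226h'(D+g_2)-a_1.$$
Substituting $q=.46+v-h'$ gives
$$H\ge.18396+.06706v+.02207h'-.14424v^2+.25748vh'-.33924h'^2,$$
$$G\ge-.0126-.1091v+.1765h'+.06vh'+.0299h'^2,$$
$$b=\tfrac{661}{9000}+\tfrac{451}{180}(h'-v).$$

If $\lambda=b$, drop the last two terms of the bound on $G$ and expand:
$$E\ge.183+.0906v+.1291v^2-.4582vh'+.1029h'^2.$$
Minimizing over $h'$ gives $E\ge.183+v(.0906-.381v)\ge.1827$.

Otherwise $\lambda=.864-1.6v-.2z\le b$, which forces $z\le.18$. Substituting $h'=.48-z$ gives $G\ge.079-.0803v-.22z$. Hence
$$\lambda G\ge(.864-1.6v)(.079-.0803v-.22z)-.0158z.$$
Adding the bound on $H$,
$$E\ge.1846-.0052v-.0158v^2+z(.097-.34z)\ge.1824.$$

**Case 4: $m\ge.54$.** Suppose that $E<.1821$. By (6) and (1), $E\ge.35m+.047h-.274a$. Therefore
$$a\ge.025+1.27(m-.54)+.171h.$$
Use this bound with weight $b$, and (5) with weight $\frac59q$. With (1), inequality (9) becomes
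$$E\ge P(q)+\tfrac59q(.054-.0568q)+.025b+1.27b\,(m-.54)+(.122+.171b)h+.44j.$$

Let $y=.46-q=(m-.54)+h+j\in[0,.46]$. Then $b=\frac{661}{9000}+\frac{451}{180}y$ and $.122+.171b<.44$. Hence
$$E\ge.1837-.1114y-.4816y^2+y\cdot\min(.093+3.18y,\ .1345+.428y).$$
The two branches are at least $.1837-.0184y+2.69y^2$ and $.1837+.0231y-.0536y^2$. Both exceed $.1829$ on $[0,.46]$, which is a contradiction. ∎

**Proof of Theorem 2.1.** Since $a\ge0$ and $1/.815>1.226$, Lemma A.8 gives
$$\frac{ALG+10^{-5}}{.815}=\frac{2/3+a}{.815}\ge.81799+1.226a\ge1.00009-\Lambda=OPT+.00009.$$
Thus $ALG\ge.815\cdot OPT$ on the set that reaches Step 2. If that set has total weight zero, every tree on it is optimal. Applying Lemma A.2 to the removed items in reverse order extends the guarantee to the original instance.

The algorithm makes polynomially many calls to Theorem 1.1 and Algorithm 1. Since $\eta$ is a constant, each call takes polynomial time. ∎
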